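\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Simpler deterministic algorithms for skewed matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2012, Kutzkov considered products $C=AB$ of real $n$-by-$n$ matrices in which each of the $b$ heaviest entries outweighs, in absolute value, all the remaining $n^2-b$ entries together. His main theorem states that these $b$ entries can be computed deterministically in two passes, time $O(n^2+nb^2\log^3n\log^2b)$ and space $O(n+b^2\log^3n\log b)$. We give a new proof.

A single elementary lemma about the Walsh--Hadamard transform replaces the whole original argument. It yields time $O(n^2\log n+nb^2\log^3n)$ and uses no primes, convolutions or complex numbers. This already improves on the original algorithm, whose analysis omits a step costing $\Omega(n^2b\log n)$. A short compression argument based on expanders then gives the stated term $O(n^2)$, and hence the theorem in full. We also include a brief proof of Kutzkov's approximation theorem for nonnegative matrices.
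\end{abstract}

\section{Introduction}

A matrix product often has only a few entries of interest, and one would like to find them without computing or storing the rest. Pagh~\cite{pagh} did this with a randomized sketch of the stream of outer products that add up to $AB$. Kutzkov~\cite{kutzkov} gave deterministic algorithms in the same setting. His main theorem~\cite[Theorem~2]{kutzkov}, restated below as Theorem~\ref{thm:main}, allows arbitrary real inputs, so the outer products may cancel one another.

\medskip\noindent
{\bf The original argument.}
Kutzkov groups the entries by their residues modulo $\Theta(b\log_bn)$ primes and looks for a majority entry in each group, one bit at a time. For every outer product, prime and bit, his procedure {\sc ComputeGroups} builds two polynomials from vectors of length $n$ and multiplies them by FFT.

The analysis counts the multiplications but not the $\Theta(n)$ steps spent building each polynomial. As written, these steps total $\Theta(n^2b\log_bn\log n)$. For $b=n^{1/4}$ this is $\Theta(n^{9/4}\log n)$, whereas the theorem promises $O(n^2)$. A proof of the full statement has to remove this cost.

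\medskip\noindent
{\bf Our contribution.}
\begin{itemize}
\item We choose the groups to be affine subspaces over $\F_2$. One transform of each input vector then serves all groups and all bits at once. This is Lemma~\ref{lem:list}. It relies on no cited result, and it gives better time, space and accuracy than the original argument does.
\item Lemma~\ref{lem:list} proves the theorem for $b\ge\sqrt n/\log^2n$, and is within a factor $O(\log n)$ of it otherwise. To remove this factor we shorten the input vectors in linear time before transforming them. The only outside result used is the existence of explicit lossless expanders.
\item Independently of the above, Section~\ref{sec:nonneg} shortens the proof of the other principal result of~\cite{kutzkov}, on nonnegative matrices.
\end{itemize}

\section{Preliminaries}

\subsection{Definitions}

We keep the notation of~\cite{kutzkov}. An {\em entry} is a position $e=(i,j)$ of a matrix $Z$, and $Z_e$ is its {\em weight}. The {\em heaviest} entries are those of largest absolute weight. We write $\|Z\|_{Ep}=(\sum_e|Z_e|^p)^{1/p}$, and $\|Z\|_{E^s1}$ for the sum of $|Z_e|$ over all but the $s$ heaviest entries. For a set $I$ of indices, $x_{\bar I}$ is the vector $x$ with the coordinates in $I$ set to zero, and $Z_{\bar I}$ is the matrix $Z$ with the rows in $I$ set to zero.

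Logarithms are binary, and a factor $\log b$ in a bound means $\max(1,\log b)$. Arithmetic and comparisons on reals and on $O(\log n)$-bit indices have unit cost. After padding with zeros, $n$ is a power of two.

\subsection{Passes and transforms}

A {\em pass} presents the $n$ pairs $(A_{*,i},B_{i,*})$ one after another. Since $C=AB=\sum_iA_{*,i}B_{i,*}$, the exact weights of any $h$ given entries can be accumulated in one pass, in time $O(n^2+nh)$ and space $O(n+h)$. This is all our second pass does. The task of the first pass is to produce a short list of candidates.

The {\em Walsh--Hadamard transform} of a real vector $u$ indexed by $\F_2^{r}$ is
\[
\widehat u(\xi)=\sum_{e\in\F_2^r}(-1)^{\xi\cdot e}u_e .
\]
It takes $O(r2^r)$ time: transform the two halves of $u$ recursively, then form their sum and difference. For an $m\times m$ matrix, $m$ a power of two, we identify an entry with the $2\log m$ bits of its row and column. The transform of an outer product then factors:
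\begin{equation}\label{eq:factor}
\widehat{uv^T}(\xi_1,\xi_2)=\widehat u(\xi_1)\,\widehat v(\xi_2).
\end{equation}

\section{An algorithm for listing heavy entries}\label{sec:list}

\subsection{The algorithm}

Let $Z=\sum_{i=1}^nu_iv_i^T$ be an $m\times m$ real matrix, where $m$ is a power of two with $2\le m\le n$, and let $1\le s\le n^2$ be an integer. Put $w=2\log m$ and let $q=2^r$ be the least power of two with $q\ge4sw$. Identify the additive group of the field $\F_q$ with $\F_2^r$. For $\alpha\in\F_q$, let $M_\alpha$ be the binary $r\times w$ matrix of the linear map
\[
e\mapsto e_0+e_1\alpha+\dots+e_{w-1}\alpha^{w-1}.
\]
Each $\alpha$ divides the entries into $q$ {\em groups} according to the value of $M_\alpha e$. Two distinct entries share a group for fewer than $w$ values of $\alpha$, because their difference is a nonzero polynomial of degree less than $w$.

Let $\delta_0,\dots,\delta_{w-1}$ be the unit vectors of $\F_2^w$. For $\xi\in\{0,\delta_0,\dots,\delta_{w-1}\}$ we use the signed group sums
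\begin{equation}\label{eq:group}
g_{\alpha,y}(\xi):=\sum_{e:\,M_\alpha e=y}(-1)^{\xi\cdot e}Z_e
=\frac1q\sum_{z\in\F_2^r}(-1)^{z\cdot y}\,\widehat Z(\xi+M_\alpha^Tz).
\end{equation}
The equality holds because the average of $(-1)^{z\cdot(y+M_\alpha e)}$ over $z$ is $1$ if $M_\alpha e=y$ and $0$ otherwise. The algorithm is shown in Figure~\ref{fig:alg}.

\begin{figure}[ht]
{\bf function} {\sc ListHeavy}
\begin{algorithmic}[1]
\STATE Keep a counter for each of the $(w+1)q^2$ values $\widehat Z(\xi+M_\alpha^Tz)$
\FOR{$i=1,\dots,n$}
\STATE Transform $u_i$ and $v_i$, and add to each counter its product from~\eqref{eq:factor}
\ENDFOR
\STATE Compute all the sums $g_{\alpha,y}(\xi)$ by~\eqref{eq:group}
\FOR{each pair $(\alpha,y)$}
\STATE Vote for the entry whose $l$th bit is $1$ exactly when $g_{\alpha,y}(0)\,g_{\alpha,y}(\delta_l)<0$
\ENDFOR
\STATE Return the entries with more than $q/2$ votes
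\end{algorithmic}
\caption{The first pass. Each input vector is transformed once.}\label{fig:alg}
\end{figure}

\subsection{The key lemma}

\begin{lemma}\label{lem:list}
{\sc ListHeavy} returns $O(s\log m)$ entries, including every $e$ with $|Z_e|>\|Z\|_{E^s1}/s$. It uses one pass, time $O(n(m\log m+s^2\log^3m))$ and space $O(m+s^2\log^3m)$.
\end{lemma}

\begin{proof}
{\em Correctness.} Fix such an entry $e$. Call $\alpha$ {\em good} if $|Z_e|$ exceeds the total absolute weight of the other entries in the group of $e$. For a good $\alpha$ and $y=M_\alpha e$, each sum $g_{\alpha,y}(\xi)$ has the sign of its dominant term $(-1)^{\xi\cdot e}Z_e$. Hence $(\alpha,y)$ votes for $e$.

Fewer than $sw$ values of $\alpha$ put $e$ together with a different entry from among the $s$ heaviest. The remaining entries other than $e$ contribute to the group of $e$, summed over all $\alpha$, an absolute weight of at most $w\|Z\|_{E^s1}<sw|Z_e|$. So they contribute $|Z_e|$ or more for fewer than $sw$ values of $\alpha$. Thus more than $q-2sw\ge q/2$ values are good, and $e$ is returned. As there are $q^2$ votes in all, fewer than $2q$ entries are returned.

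{\em Running time and space.} There are $O(s^2\log^3m)$ counters. An outer product costs $O(m\log m)$ for the two transforms and $O(1)$ per counter. Everything else is done only once: constructing $\F_q$ by trial division of binary polynomials, listing the points $\xi+M_\alpha^Tz$, evaluating~\eqref{eq:group} by $(w+1)q$ transforms of length $q$, and sorting the votes. This takes $\log^{O(1)}n=O(n)$ time per counter and fits in the stated space.
\end{proof}

Taking $Z=C$ and $s=b$, and adding the second pass, we obtain the following.

\begin{corollary}\label{cor:log}
For any real $n\times n$ matrices $A,B$ and any $1\le b\le n^2$, one can deterministically compute the exact weights of $O(b\log n)$ entries of $C=AB$, including every $e$ with $|C_e|>\|C\|_{E^b1}/b$. This takes two passes, time $O(n^2\log n+nb^2\log^3n)$ and space $O(n+b^2\log^3n)$.
\end{corollary}

\subsection{Comparison to previous work}

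The plan of isolating an entry, reading its bits and checking it in a second pass is the one in~\cite{kutzkov}, which builds on Cormode and Muthukrishnan~\cite{hot}. Here the sign of a dominant term replaces the two majority lemmas, and counting roots replaces the prime number theorem. Identity~\eqref{eq:factor} replaces all the polynomial multiplications. The detection threshold is also lower by a factor $b$.

The individual tools are known. Grouping by polynomial evaluation goes back to Kautz and Singleton~\cite{ks}. Linear hashing through~\eqref{eq:group}, with shifts to read the bits, is used in sparse Walsh--Hadamard algorithms~\cite{shv,ci}, and majority voting in Iwen's sparse Fourier algorithm~\cite{iwen}. Pagh~\cite{pagh} accumulates outer products in the transform domain, and the randomized multiplication algorithms of~\cite{ak,uw} use the Walsh--Hadamard transform.

\section{An algorithm with quadratic running time}\label{sec:quad}

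\subsection{Intuition and expanders}

The term $n^2\log n$ comes from transforming vectors of length $n$. We will first multiply each vector by a fixed matrix $H$ with at most $n/\log n$ rows. Then {\sc ListHeavy} finds the heavy entries of $HCH^T$, and we trace their rows and columns back to $C$. The matrix $H$ is a product of the following graphs.

\begin{fact}[Capalbo et al.~{\cite[Theorem~7.1]{crvw}}, with error $1/8$]
For every integer $t\ge1$ there are an integer $d\le(t+1)^{O(1)}$ and a number $\mu>0$ with the following property. For every sufficiently large power of two $N$, there is a bipartite multigraph with $N$ left vertices of degree $d$ and $N/2^t$ right vertices, in which every set $S$ of at most $\mu N$ left vertices has at least $\frac78d|S|$ neighbors. For fixed $t$, the neighbors of a left vertex can be computed deterministically in time $\log^{O(1)}N$.
\end{fact}

Fix a constant $t\ge2$ so large that $R:=2^{t-1}\ge d^4$. Expansion for two left vertices with a common neighbor gives $2d-1\ge7d/4$, so $d\ge4$.

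Split each right vertex into as few vertices of degree at most $D:=2Rd$ as possible. This preserves expansion and adds at most $dN/D=N/(2R)$ vertices. After adding isolated vertices there are exactly $N/R$ on the right. Let $G_N$ be the $(N/R)\times N$ matrix counting the edges of this graph. Define the constants
\[
p=1+1/\log D,\qquad \gamma=(3d/8)^{1/p}-(d/4)^{1/p}>0,
\]
and note that $D^{p-1}=2$.

\begin{lemma}\label{lem:step}
Given a set $T$ of right vertices with $|T|+1\le\mu N$, one can find, in time $O(N(|T|+1))$ and space $O(N)$, a set $U$ of at most $|T|$ left vertices such that
\[
\gamma\|x_{\bar U}\|_p\le\|(G_Nx)_{\bar T}\|_p
\]
for every $x\in\R^N$ with at most $\mu N$ nonzero coordinates.
\end{lemma}

\begin{proof}
Start with $U=\emptyset$ and mark the vertices of $T$. While some left vertex outside $U$ has at least $d/2$ edges to marked vertices, add it to $U$ and mark its neighbors. At all times $U$ has at most $|T|+d|U|/2$ neighbors. If $|U|$ reached $|T|+1$, expansion would give $\frac38d|U|\le|T|$, which is impossible since $d\ge4$. So the process stops with $|U|\le|T|$. Each search for a vertex takes $O(N)$ time.

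Put $z=x_{\bar U}$. All neighbors of $U$ are marked, so $G_Nx$ and $G_Nz$ agree on the unmarked vertices. Go through the support of $z$ in order of decreasing $|z_i|$, listing the edges at each vertex $i$ and giving each of them mass $|z_i|^p$. Call an edge {\em new} if no earlier edge has the same right endpoint, and {\em old} otherwise.

By expansion, the first $j$ vertices have at most $dj/8$ old edges, for every $j$. Since the masses are nonincreasing, summation by parts shows that the old edges have total mass at most $\frac d8\|z\|_p^p$. By the stopping rule, the edges to unmarked vertices have mass at least $\frac d2\|z\|_p^p$.

On the unmarked vertices write $G_Nz=f+f'$, where $f$ is contributed by the new edges and $f'$ by the old ones. A right vertex receives at most one new edge and at most $D$ old edges. Using H\"older's inequality for the latter,
\[
\|f\|_p^p\ge\Big(\frac d2-\frac d8\Big)\|z\|_p^p,
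\qquad
\|f'\|_p^p\le D^{p-1}\,\frac d8\,\|z\|_p^p=\frac d4\|z\|_p^p .
\]
Hence $\|(G_Nx)_{\bar T}\|_p\ge\|f\|_p-\|f'\|_p\ge\gamma\|z\|_p$.
\end{proof}

\subsection{The algorithm}

Let $n$ be large and let $\ell$ be the least integer with $R^\ell\ge\log n$, so that $\ell=O(\log\log n)$. Set
\[
m=n/R^\ell,\qquad H=G_{n/R^{\ell-1}}\cdots G_{n/R}\,G_n .
\]
The factors have $O(n)$ edges in total. We build them once, in time $n\log^{O(1)}n$, and can then compute $Hx$ in time and space $O(n)$. The $m\times n$ matrix $H$ consists of nonnegative integers. Its row sums are at most $D^\ell$, and its column sums equal $d^\ell\le R^{\ell/4}=O(\log^{1/4}n)$.

Given a set $T$ of at most $\sqrt n$ row indices of $H$, apply Lemma~\ref{lem:step} to the factors from left to right, using each output set as the next input. In time $O(n^{3/2})$ this gives a set $I=I(T)$ with $|I|\le|T|$ such that
\begin{equation}\label{eq:lift}
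\gamma^\ell\|x_{\bar I}\|_p\le\|(Hx)_{\bar T}\|_p
\qquad\text{whenever $x$ has at most $\sqrt n$ nonzero coordinates.}
\end{equation}
The lemma applies at every level, because all sets and supports involved have size at most $d^\ell\sqrt n\le\mu m-1$. For $T=\emptyset$, inequality~\eqref{eq:lift} reads $\gamma^\ell\|x\|_p\le\|Hx\|_p$.

\begin{theorem}[{\cite[Theorem~2]{kutzkov}}]\label{thm:main}
Suppose that $A,B\in\R^{n\times n}$ and that each of the $b$ heaviest entries $e$ of $C=AB$ satisfies $|C_e|>\|C\|_{E^b1}$. A deterministic two-pass algorithm finds these entries and their exact weights in time $O(n^2+nb^2\log^3n\log^2b)$ and space $O(n+b^2\log^3n\log b)$.
\end{theorem}

\begin{proof}
We may assume that $n$ exceeds a suitable absolute constant. Put $\tau=\|C\|_{E^b1}$ and $b_0=\lceil\sqrt n/\log^2n\rceil$. It suffices to compute the weights of a set of entries containing every $e$ with $|C_e|>\tau$, and to output the $b$ heaviest of these. If $b\ge b_0$, then $n\log n=O(b^2\log^3n\log^2b)$ and Corollary~\ref{cor:log} does this within the stated bounds. So let $b<b_0$.

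{\em The two passes.} In the first pass, multiply each input vector by $H$ and run {\sc ListHeavy} on $Z=HCH^T$ with
\[
s=2b_0d^{2\ell}=O(\sqrt n/\log^{3/2}n).
\]
Since $m\log m+s^2\log^3m=O(n)$, this takes time $O(n^2)$ and space $O(n)$. The list has $O(s\log n)=o(\sqrt n)$ entries. Let $T$ and $T'$ be the sets of their rows and columns, and compute $I=I(T)$ and $J=I(T')$. The second pass evaluates the at most $n$ entries in $I\times J$, again in time $O(n^2)$ and space $O(n)$.

{\em Correctness.} Write $C=X+Y$, where $X$ keeps the $2b_0$ heaviest entries. Then $\|Y\|_{E1}\le\tau$. Also $|Y_e|\le\tau/b_0$ for all $e$, because the entries ranked $b_0+1,\dots,2b_0$ have total absolute weight at most $\tau$. The matrix $X'=HXH^T$ has at most $s$ nonzero entries, so
\[
\|Z\|_{E^s1}\le\|HYH^T\|_{E1}\le d^{2\ell}\tau .
\]
By Lemma~\ref{lem:list}, every entry $e$ whose row is not in $T$ has $|Z_e|\le\tau/(2b_0)$, and therefore
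\[
|X'_e|\le|Z_e|+|(HYH^T)_e|\le2D^{2\ell}\tau/b_0 .
\]
Each column of $X$ and each row of $HX$ has at most $2b_0\le\sqrt n$ nonzero coordinates. Apply~\eqref{eq:lift} to the columns of $X$, and then its case $T=\emptyset$ to the rows of $(HX)_{\bar T}$. This gives
\[
\|X_{\bar I}\|_{Ep}
\le\gamma^{-\ell}\|(HX)_{\bar T}\|_{Ep}
\le\gamma^{-2\ell}\|X'_{\bar T}\|_{Ep}
\le\gamma^{-2\ell}s^{1/p}\,\frac{2D^{2\ell}\tau}{b_0}
\le\frac{\log^{O(1)}n}{b_0^{\,1-1/p}}\,\tau\le\tau ,
\]
where the last step holds for large $n$ because $p>1$ is a constant. An entry with $|C_e|>\tau$ is kept in $X$, so its row must lie in $I$. The same argument for $C^T$ puts its column in $J$.
\end{proof}

\subsection{Comparison to previous work}

We know of no earlier proof that attains the $O(n^2)$ term. The later deterministic algorithms of K\"unnemann~\cite{kunnemann}, Bennett et al.~\cite{bggw} and Graia~\cite{graia} are much faster for large $b$. However, they require an exactly sparse product, and their bounds carry an extra polylogarithmic or $n^\varepsilon$ factor. The algorithms of Pagh~\cite{pagh} and Bringmann et al.~\cite{bfn} tolerate small nonzero entries but are randomized.

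A cascade of shrinking expanders is the device behind Spielman's linear-time codes~\cite{spielman}. The marking process in Lemma~\ref{lem:step} is Viderman's {\sc Find} procedure~\cite{viderman}. The division into new and old edges is due to Berinde et al.~\cite{bgiks}, and Guruswami et al.~\cite{gmm} proved the corresponding inequality, without the sets $T$ and $U$, for constant $p>1$. The expander construction is not elementary and makes the constants in this section large; see~\cite{golowich} for a simpler construction. For an implementation, Corollary~\ref{cor:log} is the natural choice.

\section{An algorithm for nonnegative inputs}\label{sec:nonneg}

Let $\mathrm{Sort}(n)$ be the time needed to sort $n$ reals deterministically in linear space, and let $1\le b\le n^2$. To {\em trim} a nonnegative matrix, choose $\theta\ge0$ such that at least $b$ weights are at least $\theta$ and fewer than $4b$ exceed $\theta$. Then replace each weight $x$ by $\max(x-\theta,0)$. This removes at most $\theta$ from each entry and at least $b\theta$ in total.

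\begin{lemma}\label{lem:trim}
Given nonnegative $u,v\in\R^n$, one can trim $uv^T$ and list the remaining nonzero entries in time $O(\mathrm{Sort}(n)+b)$ and space $O(n+b)$.
\end{lemma}

\begin{proof}
Sort so that $u_1\ge\dots\ge u_n$ and $v_1\ge\dots\ge v_n$, remembering the original positions. Let $i^*$ be the least power of two with $i^*\ge i$, and let $\theta$ be the $b$th largest of the $n^2$ numbers $u_{i^*}v_{j^*}$. These form $O(\log^2n)$ constant blocks of known sizes, so sorting the blocks finds $\theta$ in $O(n)$ time.

Since $u_iv_j\ge u_{i^*}v_{j^*}$, at least $b$ weights are at least $\theta$. Since $\lceil i/2\rceil^*\le i$, the inequality $u_iv_j>\theta$ implies $u_{\lceil i/2\rceil^*}v_{\lceil j/2\rceil^*}>\theta$, which holds for fewer than $4b$ pairs $(i,j)$. The weights above $\theta$ form a prefix of each row and can be listed in time $O(n+b)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{kutzkov}}]
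For nonnegative $A,B\in\R^{n\times n}$ with product $C$, an integer $k\ge1$ and $0<\varepsilon<1$, a deterministic one-pass algorithm finds a matrix $S$ with
\[
\|C-S\|_{Ep}\le(1+\varepsilon)^{1/p}(\varepsilon/k)^{1-1/p}\|C\|_{E^k1}\qquad\text{for all }p\ge1 .
\]
It takes time $O(n\,\mathrm{Sort}(n)+nk/\varepsilon)$ and space $O(n+k/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $b=\lceil k+k/\varepsilon\rceil$. If $b>n^2$, compute $C$ directly. Otherwise start from $S=0$, stored as a list of nonzero entries. Trim each outer product, add it to $S$, and trim $S$ at its $b$th largest weight. Radix sort by row and column performs the addition in time $O(n+b)$, and linear-time selection~\cite{select} performs the second trim. With Lemma~\ref{lem:trim} this gives the resource bounds.

Let $\Delta$ be the sum of all thresholds $\theta$ used, and put $\tau=\|C\|_{E^k1}$. Then $0\le(C-S)_e\le\min(\Delta,C_e)$ for every $e$. Using $\Delta$ on the $k$ heaviest entries and $C_e$ on the rest,
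\[
b\Delta\le\|C-S\|_{E1}\le k\Delta+\tau .
\]
Hence $\Delta\le\varepsilon\tau/k$ and $\|C-S\|_{E1}\le(1+\varepsilon)\tau$. The claim follows from $\|C-S\|_{Ep}^p\le\Delta^{p-1}\|C-S\|_{E1}$.
\end{proof}

\noindent
{\bf Comparison to previous work.}
As in~\cite{kutzkov}, the summary is that of Misra and Gries~\cite{mg}, and the error bound is that of Berinde et al.~\cite{bics}. Similar accounting for batched decrements appears in~\cite{mergeable,anderson}. The slack between $b$ and $4b$ removes the need for selection in Cartesian sums, and radix sort replaces the incremental merging of~\cite{kutzkov}.

\end{document}
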